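# Ensemble Inverse Linear Optimization under Any Norm: The Exact Trade-off between Accuracy and Norm Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting the cost vector of a linear program, with $m$ constraints and $n$ variables, to an ensemble of decisions by minimizing the total absolute duality gap. The known exact method solves $2n$ linear programs when the cost vector is normalized in the $\infty$-norm, and may need exponentially many otherwise. We give guarantees for every norm that depend only on the number $k$ of infeasible decisions. A single linear program, which does not involve the norm, produces at most $2m+4k$ candidates, and for every norm one of them is within a factor $2k+1$ of optimal. For fixed $k$ and $1\le t\le k$, we prove that the approximation threshold for $O(m^t)$ norm evaluations is exactly $2(k+1)/t-1$. Any smaller factor requires $\Omega(m^{t+1})$ evaluations, even for adaptive randomized methods. For the $1$-norm, we show that rounding one linear program gives a factor $O(\sqrt{k\log(k+1)})$.

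## 1. Introduction

Inverse optimization estimates an objective under which observed decisions are nearly optimal. When the objective is linear, the zero cost vector explains every decision, so the estimate must be normalized. Requiring it to have unit norm excludes no direction, but makes the estimation problem non-convex.

Babier et al. (2021) study this problem for an ensemble of decisions, feasible or not, proposed for one linear program (LP). Their general theorem for the absolute duality gap splits the unit sphere into facets and solves an LP on each. This takes $2n$ LPs for the $\infty$-norm and $2^n$ for the $1$-norm, and it does not apply to non-polyhedral norms. In contrast, if all decisions are feasible, one of the $m$ constraint normals is optimal for any norm. In this paper, we determine how that tractability degrades as infeasible decisions are added.

### 1.1. Motivating setting

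An ensemble is usually far smaller than its forward problem. The radiation therapy study of Babier et al. has eight predictions per patient, most of them feasible, while $m$ and $n$ are of order $10^5$. That study avoids the non-convexity because its costs are non-negative. Without such a restriction, these sizes call for guarantees that depend on the ensemble and not on the dimension.

### 1.2. Contributions

Let $k$ be the number of infeasible decisions. The number of feasible decisions is unrestricted. We establish three results.

1. We give a deterministic polynomial-time $(2k+1)$-approximation for every norm (Theorem 2). At $k=0$ it is exact.

2. We determine the trade-off between accuracy and the number of norm evaluations (Theorems 3 and 4). For fixed $k$ and all but finitely many $\alpha>1$, an $\alpha$-approximation takes
$$\Theta\big(m^{\lceil 2(k+1)/(\alpha+1)\rceil}\big)$$
evaluations. In particular, $o(m^2)$ evaluations cannot improve the factor $2k+1$, and polynomially many cannot achieve $o(k)$.

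3. For the $1$-norm, we improve the factor to $O(\sqrt{k\log(k+1)})$ by rounding one LP (Theorem 5). The analysis of this LP is tight up to the logarithm.

Proofs are collected in the Electronic Companion at the end.

## 2. Background on ensemble inverse linear optimization

The forward problem is $\min\{c^\top x \mid Ax\ge b\}$ with $A\in\mathbb R^{m\times n}$. As in Babier et al., its feasible set is full-dimensional and has no redundant constraints. Given decisions $\hat x_1,\dots,\hat x_Q$ and a norm $\|\cdot\|_N$, the absolute duality gap model is
$$\mathbf{GIO}_{\mathrm A}:\quad z^*=\min_{c,y}\Big\{\sum_{q=1}^Q|c^\top\hat x_q-b^\top y| \;\Big|\; A^\top y=c,\ y\ge0,\ \|c\|_N=1\Big\}.$$

Let $L(y)=\sum_q|(A\hat x_q-b)^\top y|$. Any $y\ge0$ with $A^\top y\ne0$ rescales to a feasible solution with loss $L(y)/\|A^\top y\|_N$. We call $y$ an *$\alpha$-approximation* if this loss is at most $\alpha z^*$. Running times refer to rational data.

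**Theorem 1 (Babier et al. 2021, Theorem 2 and Proposition 2; Chan et al. 2019).** *If $\|\cdot\|_N=\|\cdot\|_\infty$, then $\mathbf{GIO}_{\mathrm A}$ decomposes into $2n$ LPs. If all decisions are feasible, then for any norm some normalized row of $A$ is an optimal cost vector.*

One infeasible decision can make all rows of $A$ arbitrarily poor.

**Example 1.** Let the feasible set be $\mathbb R^2_+$, let $\hat x_1=(1,1)$ and $\hat x_2=(\kappa,-\kappa)$ with $\kappa>0$, and use the $1$-norm. Both constraint normals have loss $1+\kappa$, whereas $c=(\frac12,\frac12)$ has loss $1$.

## 3. Inverse linear optimization under an arbitrary norm

We first separate the data from the norm. We then develop solution methods and show that their guarantees cannot be improved.

### 3.1. Candidate lists

Let $\mathcal F$ index the feasible decisions, and put $r=k+1$ and $M=m+2k$. Introduce variables $u_q^+,u_q^-$ for each $q\notin\mathcal F$. For $v=(y,u^+,u^-)\in\mathbb R^M$, define matrices $C,D$ and a vector $\ell$ by
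$$Cv=A^\top y,\qquad (Dv)_q=(A\hat x_q-b)^\top y-u_q^++u_q^-\quad(q\notin\mathcal F),$$
$$\ell^\top v=\sum_{q\in\mathcal F}(A\hat x_q-b)^\top y+\sum_{q\notin\mathcal F}(u_q^++u_q^-).$$
Let $\mathcal K=\{v\ge0\mid Dv=0\}$ and $\mathcal V=\{v\in\mathcal K\mid \ell^\top v=1\}$.

**Proposition 1.** *If $L(y)=0$ for some non-zero $y\ge0$, then $A^\top y\ne0$, so $y$ is optimal for every norm. Otherwise, $\ell^\top v>0$ on $\mathcal K\setminus\{0\}$, the set $\mathcal V$ is a polytope containing a strictly positive point, and*
$$1/z^*=R:=\max_{v\in\mathcal V}\|Cv\|_N .$$
*Each $v\in\mathcal V$ with $Cv\ne0$ yields a solution of loss at most $1/\|Cv\|_N$.*

The first case is detected by a linear feasibility test, and we exclude it from now on.

Call a finite set $\mathcal L\subset\mathcal V$ an *$\alpha$-list* if $\mathcal V\subseteq\alpha\operatorname{conv}(\mathcal L\cup-\mathcal L)$. By Proposition 1 and the triangle inequality, the member of an $\alpha$-list that maximizes $\|Cv\|_N$ is an $\alpha$-approximation. The same list serves every norm.

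### 3.2. Constructing the lists

**General solution method.** We seek a linear rule that writes every point of $\mathcal V$ as a difference of two points of $\mathcal K$ with small total loss. The best such rule solves the following LP in $X^\pm\in\mathbb R^{M\times M}$, $W\in\mathbb R^{M\times k}$, $\pi\in\mathbb R^k$ and $\alpha$:
$$
\begin{aligned}
\mathbf{LIST}:\quad\text{minimize}\quad&\alpha\\
\text{subject to}\quad&X^\pm\ge0,\quad DX^\pm=0,\\
&X^+-X^-=I-WD,\\
&(X^++X^-)^\top\ell\le\alpha\ell+D^\top\pi .
\end{aligned}
$$

**Theorem 2.** *The optimal value $\alpha^*$ of $\mathbf{LIST}$ is at most $2k+1$. The non-zero columns of optimal $X^+$ and $X^-$, scaled into $\mathcal V$, form an $\alpha^*$-list. Hence, for every norm, a $(2k+1)$-approximation can be found in deterministic polynomial time with at most $2m+4k$ norm evaluations.*

The proof builds a feasible rule from a maximum-determinant point of $\mathcal V$. The value $\alpha^*$ also certifies a guarantee for the instance at hand.

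**Longer lists.** For $1\le t\le k+1$, define
$$\alpha_t=\frac{2(k+1)}{t}-1 .$$
Theorem 2 attains $\alpha_1$. At the other end, ordinary enumeration of the vertices of $\mathcal V$ attains $\alpha_{k+1}=1$. The next result covers the range between them.

**Theorem 3.** *Let $1\le t\le k$ and $\varepsilon\in(0,1]$. There is a $(1+\varepsilon)\alpha_t$-list with at most $(r/\varepsilon)^{O(r^2)}m^t$ members. It can be computed in time at most this bound times a polynomial in the input length.*

The intuition is as follows. We select a small core of coordinates that can stand in for all others. A vertex has at most $r$ non-zero coordinates. Keep a random $t$ of them and replace the rest by stand-ins. The average of the resulting points is $t/r$ times the vertex plus $1-t/r$ times a point supported on the core. Solving for the vertex costs a factor $r/t+(r/t-1)=\alpha_t$.

### 3.3. Matching lower bounds

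Consider an algorithm that knows $A$, $b$ and the decisions, and has unlimited computing power. It learns about the norm through *evaluations*: at any $c\ne0$, it may obtain $\|c\|_N$ and the subdifferential of the norm. Evaluations may be adaptive and random. For every norm, the algorithm must succeed with probability at least $2/3$.

**Theorem 4.** *For all $k\ge1$ and $m\ge r$, there is an instance with $n=m$, one feasible decision and $k$ infeasible decisions for which the following hold.*

1. *Let $1\le t\le k$ and $\varepsilon\in(0,1]$. Finding a solution of loss less than $\alpha_tz^*/(1+\varepsilon)$ requires at least $\frac23\big(\frac{\varepsilon m}{4r^3}\big)^{t+1}-1$ evaluations.*
2. *For every $\alpha\ge1$, finding an $\alpha$-approximation requires at least $\frac{m}{6\alpha r}-1$ evaluations.*

**Corollary 1.** *Fix $k\ge1$ and $\alpha>1$. If $2(k+1)/(\alpha+1)$ is not an integer, or if $\alpha=2k+1$, then the worst-case number of evaluations needed for an $\alpha$-approximation is*
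$$\Theta\big(m^{\lceil 2(k+1)/(\alpha+1)\rceil}\big).$$
*When $k$ is part of the input, no algorithm with polynomially many evaluations guarantees a factor $o(k)$.*

**Example 2.** With three infeasible decisions, the thresholds for linearly, quadratically and cubically many evaluations are $7$, $3$ and $5/3$.

Our lists are deterministic and fixed before the norm is seen. Thus neither adaptivity nor randomization improves any threshold.

### 3.4. The 1-norm

Theorem 4 leaves room for better methods when the norm is known. For the $1$-norm, $R$ is the maximum of the bilinear function $\sigma^\top Cv$ over $\sigma\in[-1,1]^n$ and $v\in\mathcal V$. Replacing each product $\sigma_hv$ by a vector $\zeta^h$, as in the reformulation-linearization technique (Sherali and Alameddine 1992), gives the LP
$$U=\max\Big\{\sum_{h=1}^n(C\zeta^h)_h\;\Big|\;v\in\mathcal V,\ \ D\zeta^h=0,\ \ -v\le\zeta^h\le v\ \ \forall h\Big\}.\tag{1}$$

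**Theorem 5.** *Let $\|\cdot\|_N=\|\cdot\|_1$ and $k\ge1$. Then*
$$1\le z^*U\le O\big(\sqrt{r\log r}\big).$$
*With probability at least $1/24$, randomized rounding of (1) returns a solution of loss $O(\sqrt{r\log r})/U$. The rounding takes polynomial time in real arithmetic. Whenever $r$ is a power of two, some instance has $z^*U\ge\sqrt r/2$.*

Repeating the rounding makes the failure probability exponentially small.

### 3.5. Summary of results and comparison with literature

Table 1 compares the methods.

**Table 1.** Methods for $\mathbf{GIO}_{\mathrm A}$ with $k$ infeasible decisions.

| Norm | Work | Factor | Source |
|---|---|---|---|
| $\infty$-norm | $2n$ LPs | $1$ | Babier et al. |
| $1$-norm | $2^n$ LPs | $1$ | Babier et al. |
| Any, with $k=0$ | $m$ evaluations | $1$ | Babier et al.; Chan et al. |
| Any | One LP, $2m+4k$ evaluations | $2k+1$ | Theorem 2 |
| Any | $O_{k,\varepsilon}(m^t)$ evaluations | $(1+\varepsilon)\alpha_t$ | Theorem 3 |
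| Worst case | $o(m^{t+1})$ evaluations | At least $\alpha_t$ | Theorem 4 |
| $1$-norm | One LP and rounding | $O(\sqrt{r\log r})$ | Theorem 5 |

Babier et al. also give closed forms for a single infeasible decision and for ensembles in which every decision satisfies $A\hat x_q\le b$. Our results allow any mixture of decisions. For the $\infty$-norm, their exact method remains preferable. Chan et al. (2025) survey the wider literature.

Proposition 1 connects the problem to norm maximization over polytopes, which admits no constant factor in general unless P = NP (Brieden 2002). The closest general guarantees depend on the dimension. Barvinok (2014) shows that a compact set in $\mathbb R^n$ has at most $4n$ points that capture the maximum of every norm within $3\sqrt n$, and he gives a trade-off for longer lists. Khot and Naor (2008) approximate the $1$-norm diameter within $O(\sqrt{n/\log n})$. Knauer et al. (2015) study running times with the dimension as the parameter. Our factors are independent of $n$, $m$ and $Q$, so they are stronger when $k$ is small relative to the dimension.

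The model $\mathbf{LIST}$ is related to the linear containment certificates of Sadraddini and Tedrake (2019), whose accuracy for zonotopes is analyzed by Kulmburg et al. (2024). El Housni et al. (2021) round LP relaxations of bilinear programs over packing polytopes. Our matrices $C$ and $D$ have arbitrary signs.

The proofs use several established tools:

- the optimality condition for maximum-determinant designs (Kiefer and Wolfowitz 1960);
- barycentric spanners (Awerbuch and Kleinberg 2008);
- a variant of Lewis weights and their fixed-point iteration (Lewis 1978, Cohen and Peng 2015);
- spectral sparsification under linear constraints (Lau et al. 2025).

Theorem 4 follows the standard strategy of hiding a random solution from an oracle.

## 4. Conclusion

The number of infeasible decisions governs how well the absolute duality gap model can be approximated under a general norm. Linearly many evaluations give the factor $2k+1$, and each further power of $m$ lowers the threshold to the next value $2(k+1)/t-1$.

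We have not determined whether $\alpha_t$ itself is attained with $O(m^t)$ evaluations for $1<t\le k$, or whether the dependence on $k$ in Theorem 3 can be made polynomial for fixed $t$. For the $1$-norm, our lower bound concerns only relaxation (1), and other methods may do better.

---

# Electronic Companion

## EC.1. Proofs of Statements

**Proof of Proposition 1.** The assumptions on the forward problem give a point $x^\circ$ with $Ax^\circ>b$. If $y\ge0$, $L(y)=0$ and $A^\top y=0$, then $b^\top y=0$. Hence $y^\top(Ax^\circ-b)=0$ and $y=0$. This proves the first claim.

Now suppose that $L(y)>0$ for all non-zero $y\ge0$. Every $v=(y,u^+,u^-)\in\mathcal K$ has $L(y)\le\ell^\top v$. Thus $\ell^\top v=0$ forces $y=0$ and then $u^\pm=0$, so $\mathcal V$ is bounded.

Every $y\ge0$ lifts to a point $v\in\mathcal K$ with $\ell^\top v=L(y)$, by taking $u_q^\pm$ to be the positive and negative parts of $(A\hat x_q-b)^\top y$. Together with $L(y)\le\ell^\top v$, this gives $1/z^*=R$ and the bound on the loss. For a strictly positive point, lift $y=\mathbf 1$, add $1$ to every $u^\pm_q$, and rescale. ∎

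For $k\ge1$, let $E\in\mathbb R^{r\times M}$ be $D$ with the row $\ell^\top$ appended. Denote its columns by $s_j$ and let $f=(0,\dots,0,1)^\top$, so that $\mathcal V=\{v\ge0\mid Ev=f\}$. The columns belonging to $u^\pm$ show that $E$ has rank $r$. Vertices of $\mathcal V$ have at most $r$ non-zero coordinates. We write $e_j$ for a unit vector.

**Lemma EC.1.** *After a positive rescaling of the coordinates, computable in polynomial time, the following hold.*

1. *Some $\lambda$ satisfies $s_j^\top\lambda=1$ for all $j$ and $f^\top\lambda=r$. In particular, $\sum_jv_j=r$ on $\mathcal V$.*
2. *For each $j$, one can compute a vertex $v^j$ of $\mathcal V$ with $v^j\ge e_j$.*

**Proof.** Let $v^j$ be a vertex that maximizes coordinate $j$, with value $\mu_j>0$. Since vertices have at most $r$ non-zero coordinates,
$$\kappa:=\max_{v\in\mathcal V}\sum_jv_j/\mu_j\in(0,r].$$
LP duality gives $\lambda_0$ with $s_j^\top\lambda_0\ge1/\mu_j$ for all $j$ and $f^\top\lambda_0=\kappa$. Put $\lambda=(r/\kappa)\lambda_0$. Multiply coordinate $j$ by $s_j^\top\lambda\ge1/\mu_j$, which divides column $j$ by the same number. Both claims follow. ∎

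Such a rescaling, applied also to $C$, preserves lists and the values of $R$ and $U$. It preserves the value of $\mathbf{LIST}$ as well: if $v\mapsto\Phi v$, map $X^\pm\mapsto\Phi X^\pm\Phi^{-1}$ and $W\mapsto\Phi W$. We use the rescaled coordinates for all upper bounds below.

**Proof of Theorem 2.** Take any feasible solution of $\mathbf{LIST}$, with columns $x^{i\pm}\in\mathcal K$. Every $v\in\mathcal V$ satisfies
$$v=\sum_iv_i(x^{i+}-x^{i-}),\qquad\sum_iv_i\,\ell^\top(x^{i+}+x^{i-})\le\alpha.\tag{EC.1}$$
So the normalized non-zero columns form an $\alpha$-list, with at most $2M$ members.

Conversely, any vectors $x^{i\pm}\in\mathcal K$ that satisfy (EC.1) on $\mathcal V$ give a feasible solution. Indeed, $\mathcal V$ spans $\ker D$ because it contains a strictly positive point. Thus $I-X^++X^-$ vanishes on $\ker D$ and has the form $WD$. Farkas' lemma supplies $\pi$.

It remains to satisfy (EC.1) with $\alpha=2r-1$. For $k=0$, take $X^+=I$ and $X^-=0$. Assume now that $r\ge2$.

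Let $p\in\mathcal V$ maximize the determinant of $G=\sum_jp_js_js_j^\top$. The maximum is positive, since $E$ has rank $r$ and $\mathcal V$ has a strictly positive point. Define $g_{ji}=s_j^\top G^{-1}s_i$ and $\tau_i=g_{ii}$. The definition of $G$ gives
$$\sum_jp_jg_{ji}s_j=s_i,\qquad\sum_jp_jg_{ji}^2=\tau_i.\tag{EC.2}$$
For every $v\in\mathcal V$, we also have
$$\sum_iv_i\tau_i\le r,\qquad\sum_iv_ig_{ji}=1\quad\text{for all }j.\tag{EC.3}$$
The inequality is the first-order condition $\sum_i(v_i-p_i)\tau_i\le0$ for $\log\det G$, combined with $\sum_ip_i\tau_i=r$. For the equality, Lemma EC.1 gives $G\lambda=\sum_jp_js_j=f$. Hence $\sum_iv_ig_{ji}=s_j^\top G^{-1}f=s_j^\top\lambda=1$.

Define
$$x^{i+}=e_i+\sum_jp_j\Big[\big(\tfrac12-g_{ji}\big)e_j+\tfrac12g_{ji}^2v^j\Big],\qquad x^{i-}=\big(\tfrac12-\tfrac1r\big)p+\tfrac12\sum_jp_jg_{ji}^2v^j .$$
Since $v^j\ge e_j$, each bracket is at least $\frac12(g_{ji}-1)^2e_j$, so $x^{i+}\ge0$. Since $r\ge2$, also $x^{i-}\ge0$. By (EC.2),
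$$Ex^{i+}=\frac{1+\tau_i}{2}f,\qquad Ex^{i-}=\Big(\frac{1+\tau_i}{2}-\frac1r\Big)f.$$
Thus both vectors lie in $\mathcal K$, and $\ell^\top(x^{i+}+x^{i-})=1+\tau_i-1/r$. By (EC.3) and $\sum_iv_i=r$,
$$\sum_iv_i\,\ell^\top(x^{i+}+x^{i-})\le r+r-1 .$$
Finally, $x^{i+}-x^{i-}=e_i-\sum_jp_jg_{ji}e_j+p/r$. Multiplying by $v_i$ and summing gives $v-p+p=v$, by (EC.3). This proves (EC.1). ∎

**Proof of Theorem 3.** We first construct the core. Find an index set $J_0$ of $r$ independent columns such that every column has the form $s_i=\sum_{j\in J_0}\gamma_{ij}s_j$ with $|\gamma_{ij}|\le2$. To do so, start from any basis and exchange $s_j$ for $s_i$ whenever $|\gamma_{ij}|>2$. Each exchange more than doubles the absolute determinant, so there are polynomially many exchanges.

Let $\eta=\varepsilon/r^2$, and partition $[-2,2]^r$ into $\lceil4/\eta\rceil^r$ cubes of side at most $\eta$. For each cube containing some coefficient vector $\gamma_i$, choose one such index as its representative. Let $\rho(i)$ be the representative of the cube of $\gamma_i$. The core $J$ consists of the representatives and the supports of $v^j$ for $j\in J_0$. Thus $J_0\subseteq J$ and $|J|\le\lceil4/\eta\rceil^r+r^2$.

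The stand-in for coordinate $i$ is
$$w^i=e_{\rho(i)}+\sum_{j\in J_0}\big[(\gamma_{ij}-\gamma_{\rho(i)j})e_j+\eta v^j\big].$$
It is non-negative because $v^j\ge e_j$. It is supported on $J$, and $Ew^i=s_i+(\varepsilon/r)f$.

Let $\mathcal L$ consist of the vertices of $\mathcal V$ with at most $t$ non-zero coordinates outside $J$. The number of possible supports is at most
$$(|J|+1)^r(M+1)^t\le(r/\varepsilon)^{O(r^2)}m^t,$$
and each is tested by solving a linear system. Any point of $\mathcal V$ with at most $t$ non-zero coordinates outside $J$ lies in $\operatorname{conv}\mathcal L$, because it is a convex combination of vertices whose supports are contained in its own.

Now let $v$ be any vertex, and let $T$ be a set of $r$ indices containing its support. For $B\subseteq T$ with $|B|\le t$, put
$$x^B=\sum_{i\in B}v_ie_i+\sum_{i\in T\setminus B}v_iw^i .$$
Then $Ex^B=\big(1+\frac\varepsilon r\sum_{i\in T\setminus B}v_i\big)f$, and this multiplier lies in $[1,1+\varepsilon]$. Hence $x^B\in(1+\varepsilon)\operatorname{conv}(\mathcal L\cup-\mathcal L)$.

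The average of $x^B$ over all $B$ of size $t$ is $\bar x=\frac trv+(1-\frac tr)x^\emptyset$. Therefore
$$v=\frac rt\,\bar x-\Big(\frac rt-1\Big)x^\emptyset\in(1+\varepsilon)\alpha_t\operatorname{conv}(\mathcal L\cup-\mathcal L).$$
Convexity extends this inclusion to all of $\mathcal V$. ∎

**Proof of Theorem 4.** Take $A=I$ and $b=0$, so that $c=y$. Partition the coordinates into groups $I_0,\dots,I_k$, each of size at least $m/(2r)$. The decisions are
$$\hat x_0=\tfrac1r\mathbf 1,\qquad\hat x_g=2(\mathbf 1_{I_g}-\mathbf 1_{I_0})\quad(g=1,\dots,k).$$
Only $\hat x_0$ is feasible.

Let $\sigma_g(c)=\sum_{i\in I_g}c_i$, let $\bar\sigma(c)$ be the mean of these $r$ sums, and let $\Delta(c)=\sum_{g\ge1}|\sigma_g(c)-\sigma_0(c)|$. Any two group sums differ by at most $\Delta(c)$. Define the reference norm
$$\nu(c)=\max_g\|c_{I_g}\|_1+\Delta(c).$$
For $y\ge0$, we have
$$L(y)=\bar\sigma(y)+2\Delta(y)\ge\nu(y).\tag{EC.4}$$
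Choose hidden indices $i_g\in I_g$ uniformly and independently. The vector $y^\circ=\sum_ge_{i_g}$ has $L(y^\circ)=1$.

*Statement 1.* Define
$$h(c)=\frac2t\sum_{g=0}^kc_{i_g}-\bar\sigma(c),\qquad\|c\|_N=\max\Big\{\nu(c),\frac{|h(c)|}{1+\varepsilon}\Big\}.$$
Since $h(y^\circ)=\alpha_t$, we have $z^*\le(1+\varepsilon)/\alpha_t$. A successful output must therefore have loss less than $1$.

Fix $c\ne0$, and call an index $i$ *heavy* if $|c_i|\ge\varepsilon\nu(c)/(2r)$. Say that $c$ is *revealing* if more than $t$ hidden indices are heavy. Each group has at most $2r/\varepsilon$ heavy indices. Hence a fixed $c$ is revealing with probability at most
$$\binom r{t+1}\Big(\frac{4r^2}{\varepsilon m}\Big)^{t+1}\le\delta:=\Big(\frac{4r^3}{\varepsilon m}\Big)^{t+1}.$$

Suppose that $c$ is not revealing. Choose a set $B$ of $t$ groups that includes all groups with a heavy hidden index. Then
$$h(c)=\frac1t\sum_{g\in B}\big(2c_{i_g}-\sigma_g(c)\big)+\Big(\frac1t\sum_{g\in B}\sigma_g(c)-\bar\sigma(c)\Big)+\frac2t\sum_{g\notin B}c_{i_g}.$$
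In absolute value, the first term is at most $\max_g\|c_{I_g}\|_1$, the second is at most $\Delta(c)$, and the third is less than $\varepsilon\nu(c)$. Thus $|h(c)|<(1+\varepsilon)\nu(c)$, and $\|\cdot\|_N$ equals $\nu$ on a neighborhood of $c$.

Consider an algorithm with at most $K$ evaluations. Fix its random choices and run it on the norm $\nu$. Its queries and output are at most $K+1$ vectors that do not depend on the hidden indices. If none is revealing, the run on $\|\cdot\|_N$ is identical, and its output has loss at least $1$ by (EC.4).

The success probability, averaged over the hidden indices and the random choices, is therefore at most $(K+1)\delta$. It must be at least $2/3$, which proves the statement.

*Statement 2.* Use $\|c\|_N=\max\{\nu(c),2\alpha|c_{i_0}|\}$. Then $z^*\le1/(2\alpha)$, so success again requires loss less than $1$. Call $c\ne0$ revealing if $|c_{i_0}|\ge\nu(c)/(2\alpha)$. This has probability at most $4\alpha r/m$, and otherwise the two norms agree near $c$. The same argument applies. ∎

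**Proof of Corollary 1.** Let $t=\lceil2r/(\alpha+1)\rceil$, so that $1\le t\le r$. If $t=1$, then $\alpha\ge2k+1$, and we apply Theorem 2 and Statement 2 of Theorem 4.

Otherwise, $\alpha_t<\alpha<\alpha_{t-1}$. The upper bound follows from Theorem 3 with small $\varepsilon$, or from vertex enumeration if $t=r$. The lower bound is Statement 1 of Theorem 4, with $t-1$ in place of $t$ and small $\varepsilon$.

Finally, the instances of Theorem 4 have length polynomial in $m$. An algorithm with polynomially many evaluations uses $O(m^d)$ on them, for an integer $d$ independent of $k$. Its factor is thus at least $\alpha_d=2(k+1)/d-1$ for all $k\ge d$. ∎

The last proof uses the following result, stated for accuracy $1/2$.

**Lemma EC.2 (Lau et al. 2025, Theorem 1.2).** *Let $B_1,\dots,B_M$ be positive semidefinite $k\times k$ matrices with $\sum_jB_j\preceq I$, and let $\mathcal H\subseteq\mathbb R^M$ be a subspace of codimension $O(k)$. A deterministic polynomial-time algorithm finds $\omega\in\mathbb R^M_+$ with $O(k)$ non-zero entries such that $\omega-\mathbf 1\in\mathcal H$ and $\|\sum_j(\omega_j-1)B_j\|_{\mathrm{op}}\le\frac12$.*

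**Proof of Theorem 5.** Taking a maximizer $v$ for $R$ and $\zeta^h=\operatorname{sign}((Cv)_h)\,v$ shows that $U\ge R=1/z^*$.

For the rounding, average an optimal solution of (1) with a solution in which $v>0$ and all $\zeta^h=0$. This gives a feasible $(v,\zeta)$ with $v>0$ and objective value $U/2$. Let $d_j$ denote the columns of $D$, which has rank $k$.

*Step 1: Weights.* For $\beta>0$, define
$$G(\beta)=\sum_j\frac{v_j}{\beta_j}d_jd_j^\top,\qquad F(\beta)_j=\max\Big\{1,\sqrt{d_j^\top G(\beta)^{-1}d_j}\Big\}.$$
If $\beta'\le\kappa\beta$ with $\kappa\ge1$, then $F(\beta')\le\sqrt\kappa\,F(\beta)$. So $F$ contracts the metric $\max_j|\log(\beta_j/\beta_j')|$ by a factor $1/2$. Iterating from $\mathbf 1$ gives, in polynomially many steps, a vector $\beta$ with $\beta/2\le F(\beta)\le2\beta$.

Write $G=G(\beta)$. Each $j$ satisfies $\beta_j\le2$ or $\beta_j\le4d_j^\top G^{-1}d_j/\beta_j$. Since $\sum_j(v_j/\beta_j)d_j^\top G^{-1}d_j=k$, we obtain
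$$d_j^\top G^{-1}d_j\le4\beta_j^2,\qquad\sum_jv_j\beta_j\le2r+4k\le6r.\tag{EC.5}$$

Let $W$ have rows $(v_j/\beta_j)d_j^\top G^{-1}$, so that $DW=I$. Put $\rho_j=\|C(e_j-Wd_j)\|_1$. Since $D\zeta^h=0$, we have $\zeta^h=\sum_j\zeta^h_j(e_j-Wd_j)$. The bounds $|\zeta_j^h|\le v_j$ then give
$$U/2\le\sum_jv_j\rho_j.\tag{EC.6}$$

*Step 2: Sparsification.* Apply Lemma EC.2 to $B_j=(v_j/\beta_j)G^{-1/2}d_jd_j^\top G^{-1/2}$ and
$$\mathcal H=\Big\{x\;\Big|\;\sum_jx_jv_js_j=0,\ \sum_jx_jv_j\beta_j=0,\ \sum_jx_jv_j\rho_j=0\Big\},$$
whose codimension is at most $k+3$. Put $v'_j=\omega_jv_j$. Then $v'\in\mathcal V$ has a support $S$ of size $O(k)$, and the sums in (EC.5) and (EC.6) are unchanged when $v'$ replaces $v$. Moreover,
$$G':=\sum_j\frac{v_j'}{\beta_j}d_jd_j^\top\quad\text{satisfies}\quad\tfrac12G\preceq G'\preceq\tfrac32G .$$
Let $W'$ have rows $(v_j'/\beta_j)d_j^\top G'^{-1}$, so that $DW'=I$.

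*Step 3: A random vector with large norm.* For $j\in S$, put $\theta_j=\sqrt{v_j'/\beta_j}$ and $\xi_j=\min\{v_j',\theta_j\}$. The vectors
$$\varphi^j=\xi_j(e_j-W'd_j),\qquad\psi^j=\theta_j(W'-W)d_j$$
lie in $\ker D$, and $\rho_j\le\|C\varphi^j\|_1/\xi_j+\|C\psi^j\|_1/\theta_j$. Also,
$$\sum_{j\in S}\big[(v_j'/\xi_j)^2+(v_j'/\theta_j)^2\big]\le|S|+2\sum_jv_j'\beta_j=O(r).$$
By (EC.6) and the Cauchy–Schwarz inequality,
$$U\le O(\sqrt r)\,\Gamma,\qquad\text{where }\ \Gamma^2=\sum_{j\in S}\big(\|C\varphi^j\|_1^2+\|C\psi^j\|_1^2\big).$$

Draw independent uniform signs $\epsilon_j,\epsilon_j'$ and set $z=\sum_{j\in S}(\epsilon_j\varphi^j+\epsilon_j'\psi^j)$. Let $\Lambda=\sum_h(\mathbb E(Cz)_h^2)^{1/2}$. Minkowski's inequality gives $\Gamma\le\Lambda$ and $\mathbb E\|Cz\|_1^2\le\Lambda^2$. Khintchine's inequality gives $\mathbb E\|Cz\|_1\ge\Lambda/\sqrt3$. By the Paley–Zygmund inequality, with probability at least $1/12$,
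$$\|Cz\|_1\ge\frac{\Lambda}{2\sqrt3}=\Omega(U/\sqrt r).\tag{EC.7}$$

*Step 4: Restoring non-negativity.* We have $z_i=\epsilon_i\xi_i+v_ig_i+v_i'g_i'$, where the first term is absent for $i\notin S$, and
$$g_i=-\frac{d_i^\top G^{-1}}{\beta_i}\sum_{j\in S}\epsilon_j'\theta_jd_j,\qquad g_i'=\frac{d_i^\top G'^{-1}}{\beta_i}\sum_{j\in S}(\epsilon_j'\theta_j-\epsilon_j\xi_j)d_j .$$
Note that $\sum_j\xi_j^2d_jd_j^\top\preceq\sum_j\theta_j^2d_jd_j^\top=G'$. By (EC.5) and Step 2, the variances of $g_i$ and $g_i'$ are at most $6$ and $16$, respectively.

Let $T=\sqrt{32\ln r}$, which exceeds $4.7$. For either variable $g$, Hoeffding's inequality gives
$$\mathbb E(|g|-T)_+\le\int_T^\infty2e^{-x^2/32}\,dx\le\frac{32}{T}e^{-T^2/32}\le\frac7r .$$
With the vertices $v^i$ of Lemma EC.1, define
$$w=v'+T(v+v')+\sum_i\big[v_i(|g_i|-T)_++v_i'(|g_i'|-T)_+\big]v^i .$$
Then $w\in\mathcal K$, $w\ge|z|$ coordinatewise, and $\mathbb E\,\ell^\top w\le15+2T$. By Markov's inequality, both (EC.7) and $\ell^\top w\le24(15+2T)$ hold with probability at least $1/12-1/24=1/24$.

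The two vectors $w\pm z$ lie in $\mathcal K$. Their values under $\ell$ sum to $2\ell^\top w$, and the norms $\|C(w\pm z)\|_1$ sum to at least $2\|Cz\|_1$. So one of them scales to a point $\tilde v\in\mathcal V$ with
$$\|C\tilde v\|_1\ge\frac{\|Cz\|_1}{\ell^\top w}=\Omega\Big(\frac{U}{\sqrt{r\log r}}\Big).$$
Proposition 1 now gives the rounding guarantee and the upper bound on $z^*U$.

*Step 5: Tightness.* Let $H_0,\dots,H_k$ be the rows of an $r\times r$ Hadamard matrix. Take $b=0$, and let $A$ have the $2r$ rows $(\pm H_g,e_{g,\pm})\in\mathbb R^{r}\times\mathbb R^{2r}$. Since $A$ has full row rank, the forward problem meets our assumptions, and the residuals $A\hat x_q$ can be prescribed freely. Choose them as in the proof of Theorem 4, with groups $I_g=\{(g,+),(g,-)\}$.

If $y\ge0$ and $L(y)\le1$, then every group sum is at most $1$ by (EC.4). Therefore
$$\|A^\top y\|_1\le\sqrt r\,\Big\|\sum_g(y_{g,+}-y_{g,-})H_g\Big\|_2+r\le2r^{3/2},$$
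and $R\le2r^{3/2}$.

In (1), take $v=(\frac12\mathbf 1,0,0)$. For $h\le r$, set $\zeta^h_{g,\pm}=\pm H_{gh}/2$, and set all other entries of the vectors $\zeta^h$ to zero. All group sums of $\zeta^h$ vanish, so $D\zeta^h=0$. This solution is feasible and has value $r^2$. Hence $z^*U=U/R\ge\sqrt r/2$. ∎
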